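\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Root-Exponential Sampling of Linear Stochastic Differential Equations with Sectorial Drift using Wavelets and Matrix Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study series expansions for sampling the equation $\mathrm{d}X_t=LX_t\dd t+B\dd W_t$ on $[0,1]$. For negative semidefinite $L\in\R^{n\times n}$, Koskela and Relton showed that $m$ terms of the Karhunen--Lo\`eve expansion give a mean square error $\mathcal O(n\norm{B}^2/m)$. We construct one orthonormal basis, independent of the equation and of the accuracy, in which $m$ terms give a mean square error $\mathcal O(\norm{B}_F^2\ee^{-c\sqrt m})$ at every time $t$. The terms are selected by an explicit rule that depends only on $t$ and $m$. The bound holds for sectorial $L$, with constants that depend only on the sector, and it remains true with the supremum over $t$ inside the expectation. When the dimension is unrestricted, the order $\sqrt m$ in the exponent is optimal among series of this form. We also prove root-exponential mean square bounds for analytic time-dependent coefficients with sectorial drift and, uniformly in the mesh size, for a one-dimensional advection--diffusion equation with white noise. For constant sectorial $L$, the truncated stochastic integral can be evaluated at the same rate using $m+1$ shifted linear solves.
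\end{abstract}

\section{Introduction}

Linear stochastic differential equations (SDEs) with additive noise appear in filtering, in turbulence modelling and as spatial discretizations of stochastic parabolic equations. Monte Carlo computations with these models need many samples. The samples are often needed at several times, for several values of the parameters and at several levels of accuracy, all for the same realization of the noise.

The basic model is the multidimensional Ornstein--Uhlenbeck process
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=LX_t\dd t+B\dd W_t,\qquad 0\le t\le 1,
\end{equation}
where $X_0\in\R^n$ is given, $L\in\R^{n\times n}$, $B\in\R^{n\times d}$ and $W$ is a standard Wiener process in $\R^d$. Expanding the noise in a fixed orthonormal basis of $L^2(0,1)$ meets all of these needs. It writes $X_t$ as a series of matrix functions of $L$ acting on independent Gaussian vectors, and the same vectors serve for every $t$, $L$ and $B$. Koskela and Relton~\cite{KR} used the Karhunen--Lo\`eve (KL) expansion in this way; see~\cite{LSS} for other bases. Their main error bound~\cite[Thm.~6]{KR} states that, for negative semidefinite $L$, the first $m$ terms give an approximation $X_t^{\mathrm{KL},m}$ with
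\begin{equation}\label{eq:KR}
\E\norm{X_t-X_t^{\mathrm{KL},m}}^2\le \frac{2\norm{B}^2}{\pi^2}\,\frac{n}{m-1}.
\end{equation}

Our goal is to obtain the best possible type of convergence from a series of this kind. We make two changes. The cosines are replaced by a new wavelet basis, and the $m$ terms that are kept depend on the time $t$, though not on the equation or the sample. For negative semidefinite $L$, and more generally for sectorial $L$, Theorem~\ref{thm:main} then gives
\begin{equation}\label{eq:intro}
\E\sup_{0\le t\le1}\norm{X_t-X_t^m}^2\le C\norm{B}_F^2\,\ee^{-c\sqrt m}.
\end{equation}
The constants depend only on the sector, not on $n$ or $\norm L$, and $\norm B_F^2\le n\norm B^2$. A root mean square error $\varepsilon\norm B_F$ at a given time thus requires $\mathcal O(\log^2(1/\varepsilon))$ Gaussian vectors, whereas the KL series requires order $\varepsilon^{-2}$. Here $m$ counts the terms used at one time, not along the whole path. Theorem~\ref{thm:lower} shows that both changes are necessary, and that $\sqrt m$ cannot be replaced by anything of larger order in a bound that is uniform in $n$.

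Root-exponential rates are known when the time and the accuracy are fixed in advance. Stillfjord~\cite{Stillfjord}, following Opmeer~\cite{Opmeer}, proved such decay for the singular values of solutions of differential Lyapunov equations, which include the covariance of $X_t$. Similar rates arise in $hp$ time stepping~\cite{SS}. These constructions are adapted to one singular time and one value of $m$. Alpert's multiwavelets~\cite{Alpert} can treat all times together, but their order, and hence the basis, has to change with the accuracy. The point of \eqref{eq:intro} is that one basis serves for all times and all accuracies. We have not found such a result in the literature.

The idea of keeping only the wavelets near the evaluation point goes back at least to Elliott and Majda~\cite{EM}; see also~\cite{EHM}, and~\cite{MST} for wavelet series of Gaussian processes. The virtual Brownian tree of~\cite{JFK} gives access at logarithmic cost to $W$ and two of its time integrals. Faster or even exact sampling is possible if one works with covariance matrices of the particular equation, as in the matrix-valued bases of Taillefumier and Touboul~\cite{TT} and the grid methods studied by Tubikanec~\cite{Tub}. Those methods are not expansions in a fixed scalar basis, and we do not claim to improve on them.

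The paper is arranged as follows. Section~\ref{sec:det} introduces the basis and bounds the associated matrix functions. Section~\ref{sec:ito} applies these bounds to It\^o integrals. Section~\ref{sec:method} defines the method and gives upper and lower error bounds, and Section~\ref{sec:eval} describes its evaluation. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:concl}. The longer proofs are in the appendix.

Throughout, $\norm\cdot$ is the Euclidean or spectral norm and $\norm\cdot_F$ is the Frobenius norm. The positive constants $C$ and $c$ may change from line to line.

\section{Deterministic differential equations}\label{sec:det}

We first consider the equation
\begin{equation}\label{eq:ode}
\dot u(t)=Lu(t)+g(t),\qquad u(0)=u_0,\qquad g\in L^2(0,1;\R^n).
\end{equation}
We look for a basis in which the value $u(t)$ is sensitive to only a few coefficients of $g$, whatever the time $t$ is.

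\subsection{A wavelet basis and matrix functions}

The basis is indexed by pairs $\nu=(j,k)$ in the set
\[
\mathcal I=\{(0,0),(0,1)\}\cup\{(j,k):j\ge1,\ 0\le k<2^j\}.
\]
We call $j$ the level of $\nu$. The following theorem is proved by an explicit construction in the appendix.

\begin{thm}\label{thm:basis}
There are a constant $C_0$ and smooth functions $G_j:\R\to\mathbb C$, $j\ge1$, supported in $\{\frac13\le|\xi|\le\frac43\}$, with $|G_j|\le1$ and
\begin{equation}\label{eq:G}
\sup_{\xi}|G_j^{(q)}(\xi)|\le C_0^{\,j+q}\,(q!)^{3/2}\,j^{-q/2},\qquad q\ge0,
\end{equation}
for which the following holds. The trigonometric polynomials
\begin{equation}\label{eq:psi}
\psi_{j,k}(s)=2^{-j/2}\sum_{r\in\Z}G_j(r2^{-j})\,\ee^{2\pi\ii r(s-k2^{-j})},\qquad j\ge1,\quad 0\le k<2^j,
\end{equation}
are real. Together with two real trigonometric polynomials $\psi_{0,0},\psi_{0,1}$ they form an orthonormal basis of $L^2(0,1)$. For $J\ge1$, the complex span of the $2^J$ functions of level less than $J$ contains $\ee^{2\pi\ii rs}$ for all integers $|r|\le2^J/3$.
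\end{thm}

These are periodic wavelets of Meyer type~\cite{Dau}. The essential feature is the factor $j^{-q/2}$ in \eqref{eq:G}. To motivate it, consider a single band-limited mother wavelet. It can decay like $\ee^{-c|x|^\kappa}$ for any $\kappa<1$, as shown by Dziuba\'nski and Hern\'andez~\cite{DH}, but not for $\kappa=1$. The counting argument below would then only give the exponent $m^{\kappa/(1+\kappa)}$, which falls short of $\sqrt m$. We therefore let the wavelet change with the level. Filters whose order grows with the level were used by Cohen and Dyn~\cite{CD}. We combine such filters with the cutoff functions of~\cite[Sec.~1.3--1.4]{Hor}.

Write $g=\sum_\nu\psi_\nu g_\nu$ with $g_\nu\in\R^n$. The solution of \eqref{eq:ode} is then
\[
u(t)=\ee^{tL}u_0+\sum_{\nu\in\mathcal I}\varphi_{\nu,t}(L)g_\nu,
\qquad
\varphi_{\nu,t}(z)=\int_0^t\ee^{(t-s)z}\psi_\nu(s)\dd s .
\]
Each $\varphi_{\nu,t}$ is entire. It is a finite combination of the trigonometric $\varphi$ functions of~\cite{KR}, since for $j\ge1$
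\begin{equation}\label{eq:phi}
\varphi_{\nu,t}(z)=2^{-j/2}\sum_{r\in\Z}G_j(r2^{-j})\,\ee^{-2\pi\ii rk2^{-j}}\,\frac{\ee^{tz}-\ee^{2\pi\ii rt}}{z-2\pi\ii r}.
\end{equation}

\subsection{Bounds for the coefficients}

A term should matter at time $t$ only if its level is low and its position is close to a singularity of the periodized kernel. The next definition makes this precise.

\begin{defn}\label{def:order}
For $\nu=(j,k)\in\mathcal I$ and $t\in[0,1]$ let
\[
\delta_\nu(t)=2^j\dist\big(k2^{-j},\{0,t,1\}\big),\qquad
\tau_\nu(t)=j+j^{1/3}\delta_\nu(t)^{2/3}.
\]
Order $\mathcal I$ by increasing $\tau_\nu(t)$, with ties broken lexicographically. We denote by $\Lambda_m(t)$ the set of the first $m$ indices.
\end{defn}

\begin{lem}\label{lem:count}
For $\ell\ge1$, at most $12\ell^2$ indices satisfy $\tau_\nu(t)\le\ell$. Consequently, for each $a>0$ there is a constant $C_a$ such that
\[
\sum_{\nu\notin\Lambda_m(t)}\ee^{-a\tau_\nu(t)}\le C_a\,\ee^{-a\sqrt m/7},\qquad m\ge0,\quad t\in[0,1].
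\]
\end{lem}

\begin{proof}
If $j\ge1$ and $\tau_\nu(t)\le\ell$, then $j\le\ell$ and $\delta_\nu(t)\le\ell^{3/2}j^{-1/2}$. This leaves at most $4\ell^{3/2}j^{-1/2}+2$ values of $k$. Summing over $j$ and adding level zero gives at most $8\ell^2+2\ell+2\le12\ell^2$ indices. Hence the $i$th index satisfies $\tau_\nu(t)\ge\sqrt{i/12}-1$. For $i>m$ we have $\sqrt{i/12}\ge\sqrt m/7+\sqrt i/7$, and summation over $i$ gives the second claim.
\end{proof}

We state the coefficient bounds for a general class of kernels. Let $\norm\cdot_*$ be either the spectral or the Frobenius norm.

\begin{defn}
Let $0<t\le1$, $A\ge0$, $M\ge1$ and $0\le\sigma<\frac12$. A smooth function $f$ on $(0,t)$, with values in real matrices, is \emph{$(A,M,\sigma)$-admissible} for $\norm\cdot_*$ if
\[
\norm{f^{(q)}(s)}_*\le A\,M^q\,q!\,(t-s)^{-q-\sigma},\qquad 0<s<t,\quad q\ge0 .
\]
\end{defn}

\begin{lem}\label{lem:fourier}
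If $f$ is $(A,M,\sigma)$-admissible and $\omega\ne0$ is real, then
\[
\Big\Vert\int_0^tf(s)\ee^{\ii\omega s}\dd s\Big\Vert_*\le8AM^2|\omega|^{\sigma-1}.
\]
\end{lem}

\begin{proof}
Put $h=1/|\omega|$. The part of the integral with $t-s<h$ is at most $2Ah^{1-\sigma}$. If $t>h$, integrate by parts twice on $(0,t-h)$. The boundary terms contribute at most $2Ah^{1-\sigma}+2AMh^{1-\sigma}$. The remaining integral is at most $2AM^2h^2\int_h^\infty x^{-2-\sigma}\dd x\le2AM^2h^{1-\sigma}$.
\end{proof}

The next theorem is the key estimate. Its proof is in the appendix.

\begin{thm}\label{thm:coef}
If $f$ is $(A,M,\sigma)$-admissible on $(0,t)$, then
\[
\Big\Vert\int_0^tf(s)\psi_\nu(s)\dd s\Big\Vert_*\le CA\,\ee^{-c\tau_\nu(t)},\qquad\nu\in\mathcal I,
\]
where $C$ and $c$ depend only on $M$ and $\sigma$.
\end{thm}

To apply it to $\varphi_{\nu,t}(L)$ we use the usual condition for an analytic semigroup.

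\begin{defn}
For $M\ge1$, let $\mathcal A(M)$ be the class of real square matrices $L$, of any size, such that $\norm{\ee^{sL}}\le M$ and $\norm{sL\ee^{sL}}\le M$ for $0<s\le1$.
\end{defn}

Symmetric negative semidefinite matrices belong to $\mathcal A(1)$. Sectorial matrices are treated in Lemma~\ref{lem:sector}.

\begin{cor}\label{cor:phi}
If $L\in\mathcal A(M)$, then $\norm{\varphi_{\nu,t}(L)}\le C\ee^{-c\tau_\nu(t)}$ for all $\nu\in\mathcal I$ and $t\in[0,1]$, where $C$ and $c$ depend only on $M$.
\end{cor}

\begin{proof}
For $q\ge1$ we have $L^q\ee^{sL}=(L\ee^{sL/q})^q$ and $q^q\le\ee^qq!$. Hence
\begin{equation}\label{eq:analytic}
\norm{L^q\ee^{sL}}\le M(\ee M)^q\,q!\,s^{-q},\qquad 0<s\le1,\quad q\ge0.
\end{equation}
Thus $s\mapsto\ee^{(t-s)L}$ is $(M,\ee M,0)$-admissible for the spectral norm, and Theorem~\ref{thm:coef} applies. The case $t=0$ is trivial.
\end{proof}

\section{Approximation of the It\^o integral using the wavelet expansion}\label{sec:ito}

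We now take white noise as the forcing term. Since the basis is real and orthonormal, the vectors
\[
Z_\nu=\int_0^1\psi_\nu(s)\dd W_s,\qquad\nu\in\mathcal I,
\]
are independent and standard normal in $\R^d$. In a simulation one draws only those that are needed.

Let $f\in L^2(0,t;\R^{n\times d})$ and put $f_\nu=\int_0^tf(s)\psi_\nu(s)\dd s$. Extend $f$ by zero to $(0,1)$ and expand each entry in the basis. The It\^o isometry gives $\int_0^tf\dd W=\sum_\nu f_\nu Z_\nu$ in mean square, and for every finite $\Lambda\subset\mathcal I$
\begin{equation}\label{eq:iso}
\E\Big\Vert\int_0^tf\dd W-\sum_{\nu\in\Lambda}f_\nu Z_\nu\Big\Vert^2=\sum_{\nu\notin\Lambda}\norm{f_\nu}_F^2 .
\end{equation}

\begin{thm}\label{thm:kernel}
If $f$ is $(A,M,\sigma)$-admissible on $(0,t)$ for the Frobenius norm, then
\[
\E\Big\Vert\int_0^tf\dd W-\sum_{\nu\in\Lambda_m(t)}f_\nu Z_\nu\Big\Vert^2\le CA^2\ee^{-c\sqrt m},\qquad m\ge1,
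\]
where $C$ and $c$ depend only on $M$ and $\sigma$.
\end{thm}

\begin{proof}
The kernel is square integrable because $\sigma<\frac12$. Insert Theorem~\ref{thm:coef} into \eqref{eq:iso} and sum using Lemma~\ref{lem:count}.
\end{proof}

The choice $f(s)=\ee^{(t-s)L}B$ represents the solution of \eqref{eq:sde} as
\begin{equation}\label{eq:series}
X_t=\ee^{tL}X_0+\sum_{\nu\in\mathcal I}\varphi_{\nu,t}(L)BZ_\nu .
\end{equation}

\section{Numerical method and its analysis}\label{sec:method}

The method keeps the $m$ terms of \eqref{eq:series} selected in Definition~\ref{def:order}:
\begin{equation}\label{eq:method}
X_t^m=\ee^{tL}X_0+\sum_{\nu\in\Lambda_m(t)}\varphi_{\nu,t}(L)BZ_\nu .
\end{equation}
Increasing $m$ only appends terms, and the values at different times approximate the same trajectory. Our main result follows, with proof in the appendix.

\begin{thm}\label{thm:main}
For each $M\ge1$ there are constants $C,c>0$, depending only on $M$, such that the following hold for all $n,d\ge1$ and $B\in\R^{n\times d}$.
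\begin{enumerate}
\item For all $n\times n$ matrices $L\in\mathcal A(M)$ and all $m\ge1$,
\[
\E\sup_{0\le t\le1}\norm{X_t-X_t^m}^2\le C\norm B_F^2\,\ee^{-c\sqrt m}.
\]
\item Let $\Xi=\sup_{(j,k)\in\mathcal I}\norm{BZ_{j,k}}/\sqrt{j+1}$. Almost surely,
\[
\norm{X_t-X_t^m}\le C\,\Xi\,\ee^{-c\sqrt m}
\]
simultaneously for all such $L$, all $t\in[0,1]$ and all $m\ge1$. Moreover, $\mathbb P(\Xi>u\norm B_F)\le4\ee^{-u^2/4}$ for $u\ge3$.
\end{enumerate}
\end{thm}

The weak bound of~\cite[Thm.~8]{KR} improves in the same way.

\begin{cor}
Let $L\in\mathcal A(M)$ and $t\in[0,1]$. If $\Psi\in C^2(\R^n)$ has Hessian bounded in norm by $K$, then
\[
|\E\Psi(X_t)-\E\Psi(X_t^m)|\le CK\norm B_F^2\,\ee^{-c\sqrt m},
\]
where $C$ and $c$ depend only on $M$. This applies in particular to $\Psi(x)=\norm x^2$.
\end{cor}

\begin{proof}
The vector $X_t-X_t^m$ is centred and independent of $X_t^m$. The linear term in the Taylor expansion of $\Psi$ about $X_t^m$ therefore has mean zero. The remainder is at most $\frac K2\norm{X_t-X_t^m}^2$ in absolute value.
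\end{proof}

\subsection{Sectorial matrices and rough noise}

Let $\mathcal F(L)=\{x^*Lx:x\in\mathbb C^n,\ \norm x=1\}$ be the numerical range. For $0\le\alpha<\pi/2$ let $\mathcal S_\alpha=\{-r\ee^{\ii\vartheta}:r\ge0,\ |\vartheta|\le\alpha\}$. As in~\cite{KR}, we call $L$ sectorial with half-angle $\alpha$ and vertex $\gamma\in\R$ if $\mathcal F(L)\subset\gamma+\mathcal S_\alpha$. The negative semidefinite case of \eqref{eq:KR} is $\alpha=\gamma=0$.

\begin{lem}\label{lem:sector}
A real matrix that is sectorial with half-angle $\alpha$ and vertex $\gamma$ belongs to $\mathcal A(\ee^{2|\gamma|}/\cos\alpha)$.
\end{lem}

\begin{proof}
If $|\arg\zeta|\le\pi/2-\alpha$, then $\operatorname{Re}(\zeta x^*Lx)\le|\gamma||\zeta|$ for unit vectors $x$. Hence $\norm{\ee^{\zeta L}}\le\ee^{|\gamma||\zeta|}$. Apply Cauchy's estimate on the disc with centre $s$ and radius $s\cos\alpha$, which lies in this region.
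\end{proof}

A bound on $\norm{\ee^{sL}}$ alone would not suffice. For $L=\left[\begin{smallmatrix}0&\omega\\-\omega&0\end{smallmatrix}\right]$, each coefficient in any fixed basis tends to zero as $\omega\to\infty$, while the total variance of $X_t$ remains $t\norm B_F^2$.

For discretized space--time white noise, $\norm B_F$ grows as the mesh is refined. In the mean square bound it can be replaced by a quantity that accounts for the smoothing of $\ee^{sL}$.

\begin{thm}\label{thm:rough}
Let $L\in\mathcal A(M)$, $0\le\sigma<\frac12$ and $K_\sigma=\sup_{0<s\le1}s^\sigma\norm{\ee^{sL}B}_F$. Then
\[
\sup_{0\le t\le1}\E\norm{X_t-X_t^m}^2\le CK_\sigma^2\,\ee^{-c\sqrt m},\qquad m\ge1,
\]
where $C$ and $c$ depend only on $M$ and $\sigma$.
\end{thm}

\begin{proof}
We have $\norm{L^q\ee^{sL}B}_F\le\norm{L^q\ee^{sL/2}}\,\norm{\ee^{sL/2}B}_F$. By \eqref{eq:analytic}, the kernel $\ee^{(t-s)L}B$ is therefore $(2MK_\sigma,2\ee M,\sigma)$-admissible for the Frobenius norm. Apply Theorem~\ref{thm:kernel}.
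\end{proof}

\subsection{Time-dependent coefficients}

The same basis and index sets apply to $\mathrm{d}X_t=L(t)X_t\dd t+B(t)\dd W_t$. Let $\Phi(t,s)$ be the propagator of $\dot u=L(t)u$, and set
\[
X_t^m=\Phi(t,0)X_0+\sum_{\nu\in\Lambda_m(t)}\Big(\int_0^t\Phi(t,s)B(s)\psi_\nu(s)\dd s\Big)Z_\nu .
\]

\begin{thm}\label{thm:time}
Let $0<r\le1$ and $\Omega=\{\zeta\in\mathbb C:\dist(\zeta,[0,1])<r\}$. Suppose that $L$ and $B$ are holomorphic on $\Omega$ and real on $[0,1]$. Suppose also that $\mathcal F(L(\zeta))\subset\gamma+\mathcal S_\alpha$ and $\norm{B(\zeta)}_F\le K$ for all $\zeta\in\Omega$. Then
\[
\sup_{0\le t\le1}\E\norm{X_t-X_t^m}^2\le CK^2\ee^{-c\sqrt m},\qquad m\ge1,
\]
where $C$ and $c$ depend only on $r$, $\alpha$ and $\gamma$.
\end{thm}

\begin{proof}
Since $\Omega$ is convex, $\Phi(t,\zeta)$ is holomorphic in $\zeta\in\Omega$. It satisfies $\Phi(t,\zeta)v=u(1)$, where
\[
u'(x)=(t-\zeta)\,L\big(\zeta+x(t-\zeta)\big)\,u(x),\qquad u(0)=v.
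\]
Put $\eta=\frac r2\cos\alpha$. If $0<s<t$ and $|\zeta-s|\le\eta(t-s)$, then $\zeta\in\Omega$, $|t-\zeta|\le2$ and $|\arg(t-\zeta)|\le\pi/2-\alpha$. Hence $(\norm u^2)'\le4|\gamma|\norm u^2$, and so $\norm{\Phi(t,\zeta)B(\zeta)}_F\le\ee^{2|\gamma|}K$. By Cauchy's estimates the kernel is $(\ee^{2|\gamma|}K,1/\eta,0)$-admissible for the Frobenius norm. Apply Theorem~\ref{thm:kernel}.
\end{proof}

\subsection{Optimality}

We next show that the rate in Theorem~\ref{thm:main} is of the right order and that both departures from~\cite{KR} are needed. The arguments, given in the appendix, are of a classical kind. They use a Cauchy matrix with geometric nodes and the optimality of the KL expansion.

\begin{thm}\label{thm:lower}
Let $m,d\ge1$.
\begin{enumerate}
\item For each $t\in(0,1]$ there are a symmetric negative definite $L$ of size $n=m+1$ and a matrix $B\in\R^{n\times d}$ with $\norm B_F=1$ such that
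\[
\E\Big\Vert X_t-x-\sum_{k=1}^mA_kBY_k\Big\Vert^2\ge\frac{t}{8(m+1)}\,\ee^{-2\pi\sqrt m}
\]
for all deterministic $x\in\R^n$ and $A_k\in\R^{n\times n}$, and all random vectors $Y_k$ in $\R^d$.
\item Let $L=0$, $B=I_d$ and $X_0=0$. For all deterministic $A_k\in L^2(0,1;\R^{d\times d})$ and all random vectors $Y_k$ that do not depend on $t$,
\[
\int_0^1\E\Big\Vert X_t-\sum_{k=1}^mA_k(t)Y_k\Big\Vert^2\dd t\ge\frac{d}{\pi^2(m+\frac12)}.
\]
\item For $L=0$ and $t=1$, every fixed choice of $m$ terms of the KL series has mean square error at least $2\norm B_F^2/(\pi^2(m+\frac12))$.
\end{enumerate}
\end{thm}

The first part covers every truncation in every scalar orthonormal basis, even one chosen with knowledge of $t$, $m$ and $L$. Over all dimensions and all negative semidefinite $L$, the optimal worst-case mean square error at a fixed $t>0$ is therefore $\norm B_F^2\ee^{-\Theta(\sqrt m)}$. A single basis attains this order at all times.

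The new basis also attains the order in the second part. Let $L\in\mathcal A(M)$ and keep the $m=2^J$ terms of level less than $J$, independently of $t$. By Theorem~\ref{thm:basis}, the right-hand side of \eqref{eq:iso} is at most the sum of the squared Frobenius norms of the Fourier coefficients of the kernel with $|r|>m/3$. By Lemma~\ref{lem:fourier} and \eqref{eq:analytic}, this sum is at most $C\norm B_F^2/m$.

\section{Evaluation using matrix functions}\label{sec:eval}

Formula \eqref{eq:phi} involves many resolvents at high levels, so it should not be applied to $L$ term by term. Instead we use one quadrature rule for the whole sum, namely the trapezoidal rule on a hyperbola~\cite{LP,TW}.

Let $L$ be sectorial with half-angle $\alpha$ and vertex $\gamma$. We may assume $\alpha>0$, after enlarging the sector. Put $\theta=\frac12(\frac\pi2-\alpha)$ and $h=m^{-1/2}$, and define
\[
z(x)=\gamma+2-\sin(\theta-\ii x),\qquad z_p=z(ph),\qquad w_p=\frac h{2\pi}\cos(\theta-\ii ph).
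\]
The computed sample is
\begin{equation}\label{eq:quad}
\widehat X_t^m=\ee^{tL}X_0+\sum_{p=-m}^mw_p\,(z_pI-L)^{-1}B\sum_{\nu\in\Lambda_m(t)}\varphi_{\nu,t}(z_p)Z_\nu .
\end{equation}

\begin{thm}\label{thm:quad}
With these assumptions, $\E\norm{X_t-\widehat X_t^m}^2\le C\norm B_F^2\ee^{-c\sqrt m}$ for all $t\in[0,1]$ and $m\ge1$, where $C$ and $c$ depend only on $\alpha$ and $\gamma$.
\end{thm}

The proof is in the appendix. The terms $p$ and $-p$ in \eqref{eq:quad} are complex conjugates, so the sum needs $m+1$ shifted solves. The shifts depend neither on $t$ nor on the sample, and factorizations can be reused. This count excludes the mean $\ee^{tL}X_0$ and the scalars $\varphi_{\nu,t}(z_p)$. The scalars are common to all samples and to all matrices with the given sector.

\section{Examples}\label{sec:examples}

We apply the bounds to the two test problems of~\cite[Sec.~6]{KR}.

\subsection{Turbulent diffusion}

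The drift matrix of this model is symmetric and negative definite for all positive relaxation times and all nonnegative coupling constants. Theorem~\ref{thm:main} applies with $M=1$. Its constants are thus independent of these parameters, however stiff the system becomes.

\subsection{An advection--diffusion equation with white noise}

Let $\Delta_n$ and $\nabla_n$ be the central difference matrices for the second and first derivatives on $(0,1)$, with Dirichlet conditions and mesh size $1/(n+1)$. The drift is $L=\varepsilon\Delta_n+a\nabla_n$, with $\varepsilon>0$ and $a\in\R$. After rescaling so that the Euclidean norm is the discrete $L^2$ norm, white noise of amplitude $\beta$ corresponds to $B=\beta I_n$. Even for $a=0$, the bound \eqref{eq:KR} grows linearly with $n$.

The eigenvalues of $-\Delta_n$ are $4(n+1)^2\sin^2\big(i\pi/(2n+2)\big)\ge4i^2$ for $1\le i\le n$. For a complex unit vector $x$ put $\kappa=-x^*\Delta_nx\ge4$. The number $x^*\nabla_nx$ is imaginary. Since a central difference is the average of two one-sided differences, $|x^*\nabla_nx|\le\norm{\nabla_nx}\le\sqrt\kappa\le\kappa/2$. Hence $L$ is sectorial with vertex $0$ and $\tan\alpha=|a|/(2\varepsilon)$.

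Bernstein's inequality $\tr(\ee^A\ee^{A^T})\le\tr\ee^{A+A^T}$, valid for all real square matrices~\cite{Ber}, gives
\[
\norm{\ee^{sL}}_F^2\le\sum_{i\ge1}\ee^{-8\varepsilon si^2}\le(\varepsilon s)^{-1/2}.
\]
Theorem~\ref{thm:rough} with $\sigma=\frac14$ now yields
\[
\sup_{0\le t\le1}\E\norm{X_t-X_t^m}^2\le C\beta^2\varepsilon^{-1/2}\ee^{-c\sqrt m}.
\]
The constants depend only on $|a|/\varepsilon$, and in particular not on the mesh.

\section{Conclusions}\label{sec:concl}

For linear SDEs on $[0,1]$ with additive noise and sectorial drift, one orthonormal expansion with a time-dependent choice of terms converges root-exponentially. The convergence is pathwise and uniform in time and stiffness, and the order of the exponent is optimal among such series in unrestricted dimension.

We have not optimized the constants, and the best value of $c$ in Theorem~\ref{thm:main} remains open. We report no numerical experiments and make no claim about running times at moderate accuracy. A practical implementation would require tuned filters and a fast way to compute the scalars in \eqref{eq:quad}.

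\appendix
\section{Proofs}

We write $b_{j,q}=(q!)^{3/2}j^{-q/2}$ for $j\ge1$ and $q\ge0$. Since $j^q\le\ee^jq!$, we have
\begin{equation}\label{eq:b}
q!\le\ee^{j/2}b_{j,q},\qquad j^q\le\ee^{3j/2}b_{j,q}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:basis}}]
\emph{Step 1: a family of norms.} For $\rho>0$ and a closed interval $I$ put
\[
\norm F_{j,\rho,I}=\sum_{q\ge0}\frac{\rho^q}{b_{j,q}}\sup_I|F^{(q)}| .
\]
We omit $I$ when $I=\R$. The norm is submultiplicative, by the Leibniz rule and the inequality $\binom qi b_{j,i}b_{j,q-i}\le b_{j,q}$.

Call a sequence $(F_j)_{j\ge1}$ \emph{tame} if $\norm{F_j}_{j,\rho}\le C^j$ for all $j$, with some fixed $C$ and $\rho$. This is equivalent to a bound of the form \eqref{eq:G}. Tameness is preserved by products, conjugation, translations and the substitution $\xi\mapsto\xi/2$. It is also preserved by replacing $F_j$ with $F_{j+1}$, because $b_{j+1,q}\le b_{j,q}$.

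\emph{Step 2: cutoff functions.} Fix $j$ and let $a_i=\frac1{90}j^{1/2}\max(i,j)^{-3/2}$ for $i\ge1$. Then $\sum_ia_i\le\frac1{30}$. With independent $U_i$, uniform on $[-1,1]$, define
\[
\chi_j(\xi)=\mathbb P\Big(\Big|\xi+\sum_ia_iU_i\Big|\le\tfrac{19}{30}\Big).
\]
This function is even, equals $1$ for $|\xi|\le\frac35$ and vanishes for $|\xi|\ge\frac23$. It is an indicator function convolved with the laws of the $a_iU_i$. The derivative of the density of $a_iU_i$ is a measure of total variation $1/a_i$. Placing one derivative on each of the first $q$ densities shows that $\chi_j$ is smooth and
\[
\sup|\chi_j^{(q)}|\le\prod_{i=1}^qa_i^{-1}\le90^q\,\ee^{3j/2}\,b_{j,q}.
\]
Here we used $\prod_{i\le q}\max(i,j)=q!\,j^p/p!\le q!\,\ee^j$, where $p=\min(q,j)$. Consequently, for $\rho\le\frac1{180}$,
\begin{equation}\label{eq:chi}
\norm{\chi_j}_{j,\rho}\le2\ee^{3j/2},\qquad\norm{1-\chi_j^2}_{j,\rho}\le5\ee^{3j}.
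\end{equation}

\emph{Step 3: Daubechies filters.} With $u=\cos^2(\pi\xi/2)$ and $v=\sin^2(\pi\xi/2)$, let
\[
P_N(\xi)=\sum_{i=0}^{N-1}\binom{2N-1}{i}v^iu^{2N-1-i},\qquad N\ge1.
\]
This is an even nonnegative trigonometric polynomial in $\pi\xi$ of degree at most $2N-1$. A shift by one exchanges $u$ and $v$, so the binomial theorem gives $P_N(\xi)+P_N(\xi-1)=1$.

By the Fej\'er--Riesz lemma~\cite[Lemma~6.1.3]{Dau}, $P_N=|p_N|^2$, where $p_N$ is a polynomial in $\ee^{\ii\pi\xi}$ with real coefficients and degree at most $2N-1$. Since $|p_N|\le1$, Bernstein's inequality for trigonometric polynomials gives $|p_N^{(q)}|\le(2\pi N)^q$. By \eqref{eq:b}, the sequence $(p_{Nj})_{j\ge1}$ is tame for every fixed $N$.

On $I=[\frac35,1]$ we have $0\le u<v\le1$ and $4uv=\sin^2(\pi\xi)<1$. By compactness there are $r_0>0$ and $\vartheta\in(0,1)$ such that $|u|\le\min(|v|,1)$ and $4|uv|\le\vartheta$ for all complex $\xi$ within distance $r_0$ of $I$. The binomial coefficients in $P_N$ sum to $4^{N-1}$. For such $\xi$ it follows that
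\[
|P_N(\xi)|\le4^{N-1}|v|^{N-1}|u|^N\le\vartheta^{N-1}.
\]
Fix $\rho=\min(\frac1{180},\frac{r_0}2)$. Cauchy's estimates and \eqref{eq:b} give
\begin{equation}\label{eq:P}
\norm{P_N}_{j,\rho,I}\le2\ee^{j/2}\vartheta^{N-1}.
\end{equation}

\emph{Step 4: normalization.} Fix $N$ so large that $20\,\ee^{7j/2}\vartheta^{Nj-1}\le\frac12$ for all $j\ge1$. Put
\[
H_j=\chi_j\,p_{Nj},\qquad D_j(\xi)=\sum_{l\in\Z}|H_j(\xi+l)|^2,\qquad E_j=(1-\chi_j^2)P_{Nj}.
\]
The function $D_j$ is even and $1$-periodic. On $(-\frac13,\frac43)$ only $l=0$ and $l=-1$ contribute, and so $1-D_j(\xi)=E_j(\xi)+E_j(1-\xi)$ there. Since $E_j$ vanishes on $[-\frac35,\frac35]$, the bounds \eqref{eq:chi} and \eqref{eq:P} give
\[
\norm{1-D_j}_{j,\rho}\le2\norm{E_j}_{j,\rho,I}\le20\,\ee^{7j/2}\vartheta^{Nj-1}\le\tfrac12 .
\]
The binomial series for $D_j^{-1/2}$ therefore converges in this norm, and $\norm{D_j^{-1/2}}_{j,\rho}\le\sqrt2$. Hence $F_j=H_jD_j^{-1/2}$ is a tame sequence, and
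\begin{equation}\label{eq:F}
\sum_{l\in\Z}|F_j(\xi+l)|^2=1,\qquad F_j(-\xi)=\overline{F_j(\xi)},\qquad F_j(\xi)=0\ \text{ for }|\xi|\ge\tfrac23 .
\end{equation}
In particular $|F_j|\le1$ everywhere and $|F_j|=1$ on $[-\frac13,\frac13]$.

\emph{Step 5: the wavelets.} Let $\mu_j$ be the $2$-periodic function that equals $F_j(\xi)\overline{F_{j+1}(\xi/2)}$ on $[-1,1]$. It vanishes on $[\frac23,\frac43]$, so it is smooth, and $(\mu_j)$ is tame. Since $|F_{j+1}(\xi/2)|=1$ on the support of $F_j$, we have $|\mu_j|=|F_j|$ on $[-1,1]$. By \eqref{eq:F},
\[
|\mu_j(\xi)|^2+|\mu_j(\xi+1)|^2=1,\qquad F_j(\xi)=\mu_j(\xi)F_{j+1}(\xi/2),\qquad\xi\in\R .
\]
To check the second identity for $|\xi|\ge\frac23$, note that $\mu_j$ vanishes if $|\xi|\le\frac43$ and that $F_{j+1}(\xi/2)$ vanishes otherwise. Now define
\[
G_j(\xi)=\ee^{-\ii\pi\xi}\,\overline{\mu_j(\xi+1)}\,F_{j+1}(\xi/2).
\]
This sequence is tame, which gives \eqref{eq:G}. Moreover $|G_j|\le1$, the support of $G_j$ lies in $\{\frac13\le|\xi|\le\frac43\}$, and $G_j(-\xi)=\overline{G_j(\xi)}$. Thus the functions \eqref{eq:psi} are real. So are the functions $\phi_{j,k}$ defined by \eqref{eq:psi} with $F_j$ in place of $G_j$.

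\emph{Step 6: orthonormality and completeness.} Write $[U,V](\xi)=\sum_{l\in\Z}U(\xi+l)\overline{V(\xi+l)}$. Suppose that $U(\xi)=\mu(\xi)F_{j+1}(\xi/2)$ and $V(\xi)=\tilde\mu(\xi)F_{j+1}(\xi/2)$, with $\mu$ and $\tilde\mu$ of period two. Separating even and odd $l$ and using \eqref{eq:F} gives
\[
[U,V](\xi)=\mu(\xi)\overline{\tilde\mu(\xi)}+\mu(\xi+1)\overline{\tilde\mu(\xi+1)}.
\]
Hence $[F_j,F_j]=[G_j,G_j]=1$ and $[F_j,G_j]=0$. By Parseval's identity, the functions built as in \eqref{eq:psi} from $(U,k)$ and $(V,k')$ have inner product
\[
2^{-j}\sum_{r=0}^{2^j-1}[U,V](r2^{-j})\,\ee^{2\pi\ii r(k'-k)2^{-j}}.
\]
For fixed $j$, the $2^{j+1}$ functions $\phi_{j,k}$ and $\psi_{j,k}$ are therefore orthonormal.

Let $V_j$ be the complex span of the $\phi_{j,k}$, which has dimension $2^j$. It consists of the trigonometric polynomials with Fourier coefficients $F_j(r2^{-j})c_r$, where $(c_r)$ is any sequence of period $2^j$. By Step 5, all $\phi_{j,k}$ and $\psi_{j,k}$ lie in $V_{j+1}$. By dimension they form an orthonormal basis of it.

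Set $\psi_{0,k}=\phi_{1,k}$ for $k=0,1$. By induction, the $\psi_\nu$ of level less than $J$ form an orthonormal basis of $V_J$. If $|r|\le2^J/3$, take for $c$ the indicator of the residue class of $r$ modulo $2^J$. By \eqref{eq:F} the resulting element of $V_J$ is a nonzero multiple of $\ee^{2\pi\ii rs}$. This proves the last claim of the theorem, and completeness follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:coef}}]
Put $f_\nu=\int_0^tf\psi_\nu$. At level zero the claim follows from $\int_0^t\norm f_*\le2A$, so let $j\ge1$. We prove two bounds and then combine them.

\emph{Decay in the level.} The sum \eqref{eq:psi} has at most $3\cdot2^j$ nonzero terms, and each has $|2\pi r|\ge2^j$. Lemma~\ref{lem:fourier} gives
\begin{equation}\label{eq:level}
\norm{f_\nu}_*\le24AM^2\,2^{-(1/2-\sigma)j}.
\end{equation}

\emph{Decay in the distance.} Write $\delta=\delta_\nu(t)$ and $y=j^{1/3}\delta^{2/3}$. We claim that
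\begin{equation}\label{eq:distance}
\norm{f_\nu}_*\le A\,C_2^{\,j}\,\ee^{-c_1y},
\end{equation}
with $C_2\ge1$ and $c_1>0$ depending only on $M$. If $\delta<1$, then $y\le j$, and for any fixed $c_1$ the claim follows from \eqref{eq:level} by taking $C_2$ large. Assume therefore that $\delta\ge1$.

Let $g_j(x)=\int_\R G_j(\xi)\ee^{2\pi\ii x\xi}\dd\xi$. This is a Schwartz function. All its moments vanish, because $G_j=0$ near the origin. Integrating by parts $q$ and $q+2$ times and using \eqref{eq:G} gives
\begin{equation}\label{eq:g}
|x|^q|g_j(x)|\le\frac{C^{j+q}\,b_{j,q}}{1+x^2},\qquad q\ge0,
\end{equation}
with an absolute constant $C$. Comparing Fourier coefficients shows that
\[
\psi_{j,k}(s)=2^{j/2}\sum_{l\in\Z}g_j\big(2^j(s+l)-k\big).
\]
Extend $f$ by zero to $[0,1)$ and then periodically to $\R$, and put $s_0=k2^{-j}$. For every polynomial $T$ with matrix coefficients we obtain
\begin{equation}\label{eq:unfold}
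f_\nu=2^{-j/2}\int_\R\big(f(s_0+2^{-j}x)-T(2^{-j}x)\big)g_j(x)\dd x .
\end{equation}

Let $\rho=2^{-j}\delta$. The interval $(s_0-\rho,s_0+\rho)$ lies either in $(0,t)$ or in $(t,1)$. In both cases, for $|u|\le\rho/2$ and all $i\ge0$,
\[
\norm{f^{(i)}(s_0+u)}_*\le A'\,i!\,(2M/\rho)^i,\qquad A'=A(\rho/2)^{-\sigma}\le2^{j+1}A .
\]
Let $T$ be the Taylor polynomial of $u\mapsto f(s_0+u)$ of degree $q-1$, with $T=0$ if $q=0$. Put $w=2M|u|/\rho$. For $|u|\le\rho/2$ the Taylor remainder is at most $A'w^q$. For $|u|>\rho/2$ we have $w\ge1$, and so $\norm{T(u)}_*\le A'qw^q\le A'(2w)^q$. Thus for all real $u$
\[
\norm{f(s_0+u)-T(u)}_*\le\Big(\frac{4M|u|}{\rho}\Big)^q\big(A'+\norm{f(s_0+u)}_*\big).
\]
The integral of $\norm{f(s_0+2^{-j}x)}_*$ over any unit interval in $x$ is at most $2^{j+1}A$. Inserting these bounds and \eqref{eq:g} into \eqref{eq:unfold} gives, for every $q\ge0$,
\[
\norm{f_\nu}_*\le A\,C_1^{\,j+q}\,b_{j,q}\,\delta^{-q}
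=A\,C_1^{\,j+q}\,(q!)^{3/2}\,y^{-3q/2}.
\]
Here $C_1\ge1$ depends only on $M$. Choose $q=\lfloor c_1y\rfloor$ with $c_1=\ee^{-1}C_1^{-2/3}$. Since $q!\le q^q$, the right-hand side is at most $AC_1^j\ee^{-3q/2}\le\ee^{3/2}AC_1^j\ee^{-c_1y}$. This proves \eqref{eq:distance}.

\emph{Combination.} Choose $\eta\in(0,\frac12]$ with $\eta\log C_2\le\frac14(\frac12-\sigma)\log2$. Multiply \eqref{eq:level} raised to the power $1-\eta$ by \eqref{eq:distance} raised to the power $\eta$. This gives
\[
\norm{f_\nu}_*\le CA\,2^{-(1/2-\sigma)j/4}\,\ee^{-\eta c_1y}\le CA\,\ee^{-c(j+y)},
\]
and $j+y=\tau_\nu(t)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We may assume $B\ne0$. By the singular value decomposition, $\norm{BZ_\nu}^2/\norm B_F^2$ is a convex combination of squares of standard normal variables. Convexity gives
\[
\E\exp\Big(\frac{\norm{BZ_\nu}^2}{4\norm B_F^2}\Big)\le\sqrt2 .
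\]
Level $j$ has at most $2^{j+1}$ indices. By Markov's inequality and a union bound,
\[
\mathbb P(\Xi>u\norm B_F)\le\sqrt2\sum_{j\ge0}\big(2\ee^{-u^2/4}\big)^{j+1}\le4\ee^{-u^2/4},\qquad u\ge3.
\]
In particular $\E\,\Xi^2\le C\norm B_F^2$, so the first claim follows from the second.

Since $j\le\tau_\nu(t)$, Corollary~\ref{cor:phi} gives a number $a>0$, depending only on $M$, such that
\[
\norm{\varphi_{\nu,t}(L)BZ_\nu}\le C\,\Xi\,\sqrt{1+\tau_\nu(t)}\;\ee^{-2a\tau_\nu(t)}\le C\,\Xi\,\ee^{-a\tau_\nu(t)}
\]
for all $L\in\mathcal A(M)$ and all $t$. By Lemma~\ref{lem:count}, the series \eqref{eq:series} converges absolutely whenever $\Xi<\infty$. The terms outside $\Lambda_m(t)$ contribute at most $C\,\Xi\,\ee^{-a\sqrt m/7}$. The terms of level at least $J$ contribute at most $C\,\Xi\,\ee^{-aJ/2}$, uniformly in $t$.

It remains to identify the sum outside a null set that does not depend on $t$ or $L$. Apply the last bound with $L=0$ and $B=I_d$. It shows that $W_t^J=\sum_{j<J}\sum_kZ_{j,k}\int_0^t\psi_{j,k}(s)\dd s$ converges uniformly in $t$, almost surely. By \eqref{eq:iso} at rational times and by continuity, the limit is $W$. On this event, for every $L$, integration by parts gives
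\begin{align*}
\sum_{j<J}\sum_k\varphi_{(j,k),t}(L)BZ_{j,k}
&=BW_t^J+\int_0^tL\ee^{(t-s)L}BW_s^J\dd s\\
&\longrightarrow BW_t+\int_0^tL\ee^{(t-s)L}BW_s\dd s
\end{align*}
as $J\to\infty$. The limit is $X_t-\ee^{tL}X_0$, where $X$ is the pathwise solution of \eqref{eq:sde}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
For the first part put $h=\pi/\sqrt m$, $a_0=4\sqrt m/t$ and $a_i=a_0\ee^{ih}$ for $0\le i\le m$. Let $L=-\operatorname{diag}(a_0,\dots,a_m)$ and $B=n^{-1/2}\mathbf 1e_1^T$, where $\mathbf 1\in\R^n$ is the vector of ones and $e_1\in\R^d$ is the first unit vector. The covariance of $X_t$ is
\[
\Sigma=\frac1n\big(\Gamma-\ee^{tL}\Gamma\ee^{tL}\big),\qquad
\Gamma_{il}=\frac1{a_i+a_l}=\frac{\sech((i-l)h/2)}{\sqrt{2a_i}\,\sqrt{2a_l}} .
\]
The numerators form a Toeplitz matrix. By Poisson summation its symbol satisfies, for $|\omega|\le\pi$,
\[
\sum_{r\in\Z}\sech\Big(\frac{rh}2\Big)\ee^{\ii r\omega}
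=\frac{2\pi}h\sum_{l\in\Z}\sech\Big(\frac{\pi(\omega+2\pi l)}h\Big)
\ge\frac{2\pi}h\,\ee^{-\pi^2/h}=2\sqrt m\,\ee^{-\pi\sqrt m}.
\]
The minimum of the symbol is a lower bound for the eigenvalues of the Toeplitz matrix. Since $a_m=a_0\ee^{\pi\sqrt m}$, we get $\lambda_{\min}(\Gamma)\ge\sqrt m\,\ee^{-2\pi\sqrt m}/a_0$. On the other hand,
\[
\norm{\ee^{tL}\Gamma\ee^{tL}}\le\tr(\ee^{tL}\Gamma\ee^{tL})\le\frac{m+1}{2a_0}\,\ee^{-8\sqrt m}\le\frac{\sqrt m}{2a_0}\,\ee^{-2\pi\sqrt m}.
\]
The last step uses $(m+1)/\sqrt m\le2\sqrt m\le\ee^{(8-2\pi)\sqrt m}$. Therefore $\lambda_{\min}(\Sigma)\ge t\,\ee^{-2\pi\sqrt m}/(8n)$.

Choose a unit vector $v\in\R^{m+1}$ orthogonal to $A_1\mathbf 1,\dots,A_m\mathbf 1$. The component of the approximation along $v$ is deterministic. Its mean square error is thus at least $v^T\Sigma v\ge\lambda_{\min}(\Sigma)$.

For the other two parts let $\lambda_k=(k-\frac12)\pi$, so that $\sum_{k>m}\lambda_k^{-2}\ge1/(\pi^2(m+\frac12))$. In the second part the approximation lies in a fixed subspace of $L^2(0,1;\R^d)$ of dimension at most $md$. The covariance operator of $W$ has eigenvalues $\lambda_k^{-2}$, each of multiplicity $d$. The mean square distance from $W$ to such a subspace is therefore at least $d\sum_{k>m}\lambda_k^{-2}$.

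In the third part the $k$th KL term is $\pm\sqrt2\lambda_k^{-1}BZ_k$, with independent standard normal vectors $Z_k$. The best choice keeps the first $m$ terms and leaves the error $2\norm B_F^2\sum_{k>m}\lambda_k^{-2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:quad}}]
All constants in this proof depend only on $\alpha$ and $\gamma$. Consider the strip of points $x+\ii y$ with $|y|\le\theta/2$, and write $\theta'=\theta+y$. Then
\[
z(x+\ii y)=\gamma+2-\sin\theta'\cosh x+\ii\cos\theta'\sinh x .
\]
The sector $\mathcal S_\alpha$ lies in the two half-planes $\sin\alpha\operatorname{Re}\zeta\pm\cos\alpha\operatorname{Im}\zeta\le0$. Using the one whose sign is that of $x$, we find
\[
\dist\big(z(x+\ii y),\gamma+\mathcal S_\alpha\big)\ge\sin\alpha+\cos(\alpha+\theta')\sinh|x|\ge c\,\ee^{|x|},
\]
because $\alpha+\theta'\le\alpha+\frac32\theta<\frac\pi2$. The bound $\norm{(zI-L)^{-1}}\le1/\dist(z,\mathcal F(L))$ shows that the resolvent is $\mathcal O(\ee^{-|x|})$ on the image of the strip. Also $|z'(x+\ii y)|\le\cosh x$. By the Cauchy--Schwarz inequality,
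\begin{equation}\label{eq:phidecay}
|\varphi_{\nu,t}(\zeta)|\le\Big(\int_0^1\ee^{2s\operatorname{Re}\zeta}\dd s\Big)^{1/2}\le C(1+|\operatorname{Re}\zeta|)^{-1/2},\qquad\operatorname{Re}\zeta\le\gamma+2 .
\end{equation}
The function
\[
H(\omega)=\frac1{2\pi\ii}\,\varphi_{\nu,t}(z(\omega))\,(z(\omega)I-L)^{-1}z'(\omega)
\]
is therefore holomorphic in the strip, and $\norm{H(x+\ii y)}\le C\ee^{-|x|/2}$ uniformly in $\nu$ and $t$.

The curve $z(\R)$ passes upwards to the right of the spectrum of $L$. Close it with a vertical segment on $\operatorname{Re}\zeta=-R$. By \eqref{eq:phidecay} the segment contributes $\mathcal O(R^{-1/2})$, so Cauchy's formula gives $\varphi_{\nu,t}(L)=\int_\R H(x)\dd x$.

We use the following result~\cite[Thm.~5.1]{TW}. Suppose a function is holomorphic for $|y|<a$, tends to zero uniformly as $|x|\to\infty$, and has $L^1$ norm at most $K$ on each horizontal line. Then the trapezoidal rule with step $h$ has error at most $2K/(\ee^{2\pi a/h}-1)$. Apply this to $u^*Hv$ for unit vectors $u$ and $v$, with $a=\theta/2$. The omitted nodes $|p|>m$ contribute at most $C\ee^{-mh/2}$. Since $h=m^{-1/2}$, we obtain
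\[
\Big\Vert\varphi_{\nu,t}(L)-\sum_{p=-m}^mw_p\,\varphi_{\nu,t}(z_p)(z_pI-L)^{-1}\Big\Vert\le C\ee^{-c\sqrt m}.
\]
By independence of the $Z_\nu$,
\[
\E\norm{X_t^m-\widehat X_t^m}^2\le Cm\norm B_F^2\,\ee^{-2c\sqrt m}\le C\norm B_F^2\,\ee^{-c\sqrt m}.
\]
Theorem~\ref{thm:main} and Lemma~\ref{lem:sector} complete the proof.
\end{proof}

\end{document}
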